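# INVERSE FUNCTION THEOREMS FOR NONCONVEX *H*-DIFFERENTIALS AND VECTOR FIELDS ON SPHERES

Claude

*Autonomous unpublished manuscript*

An $H$-differential is a set of matrices that reproduces the limiting difference quotients of a function at a point. We study compact $H$-differentials under two hypotheses that are weaker than convexity. The first is that the matrices sending any given nonzero vector to any given vector form a contractible or empty set. The second is that the reproducing matrix can be chosen continuously away from the point. Suppose a function on $R^n$ has such an $H$-differential, consisting of nonsingular matrices, at every point. The first hypothesis forces it to be a local homeomorphism exactly when $n\ne1,2,4,8$, and the second exactly when $n$ is odd and at least 3. No coherent orientation, semicontinuity, or index condition is assumed. For continuous functions from $R^n$ to $R^m$ and matrices of rank $m$, the second hypothesis forces openness at the point exactly when $m$ exceeds the Radon–Hurwitz number of $n$. The corresponding implicit function theorem, with at least one parameter, holds in every dimension.

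*Keywords:* $H$-differential; Inverse function theorem; Index; Slope; Multiplier rule; Radon–Hurwitz number

## 1 INTRODUCTION

This article determines the dimensions in which the inverse function, open mapping, and implicit function theorems hold for two classes of nonconvex $H$-differentials. Roughly speaking, a set $T$ of matrices is an $H$-differential of $f$ at $x^*$ [10] if, whenever difference quotients of $f$ at $x^*$ along directions tending to $d$ converge to $v$, some $A\in T$ satisfies $Ad=v$. In 2004, extending a result of Pang and Ralph [17], Gowda [9, Theorem 2] proved that a function $f\colon\Omega\subseteq R^n\to R^n$ with an $H$-differential $T(x)$ at each point has a Lipschitzian inverse near $x^*$ provided that

- (i) $f'(x)\in T(x)$ wherever $f$ is differentiable,
- (ii) $x\mapsto T(x)$ is compact valued and upper semicontinuous,
- (iii) the determinants of the matrices in $T(x^*)$ have a common nonzero sign, and
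- (iv) the topological index of $f$ at $x^*$ equals that sign.

Condition (iv) is the hard one to verify; see, e.g., Ref. [21, Appendix A]. It is automatic when $T(x^*)$ is convex, which is how Clarke's theorem [6] is recovered in Ref. [9]. Convexity does not fit the theorem well, however. The $H$-differential obtained for the inverse function is $\{A^{-1}\colon A\in T(x^*)\}$, and this set is rarely convex.

The definition itself suggests a different hypothesis. All that it asks of $T$ is that certain *slices*

$$T_{d,v}:=\{A\in T\colon Ad=v\}\qquad(d\ne0)$$

be nonempty. What happens if a nonempty slice is always a single matrix, or is convex, or is merely contractible? For square matrices, convexity of the slices means that $T$ contains the segment $[A,B]$ whenever $A,B\in T$ and $\det(A-B)=0$. Contractibility of the slices is preserved by inversion.

A still weaker hypothesis is that the matrix can be chosen continuously: $f(x)-f(x^*)=A(x)(x-x^*)+o(\|x-x^*\|)$, where $A(x)$ is continuous for $x\ne x^*$ and approaches $T$. We then say that $T$ *carries a continuous slope*.

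The answers depend on the dimension. All $H$-differentials below are compact.

- (A) Let $f\colon\Omega\subseteq R^n\to R^n$ have an $H$-differential of nonsingular matrices at every point. Then $f$ is a local homeomorphism if the slices are contractible and $n\ne1,2,4,8$, or if there are continuous slopes and $n\ge3$ is odd (Theorem 3). In each excluded dimension there is a counterexample. For $n\ge2$ it can be taken semismooth and satisfying (i)–(iii).
- (B) Let $f\colon\Omega\subseteq R^n\to R^m$ be continuous, with an $H$-differential of matrices of rank $m$ at one point. A continuous slope makes $f$ open at that point if $m$ exceeds the Radon–Hurwitz number $\rho(n)$. Contractible slices do so unless $m=n\in\{1,2,4,8\}$ (Theorem 4). Both restrictions are exact. A multiplier rule without convex hulls follows.
- (C) Under either hypothesis, imposed at every point, the implicit function theorem with at least one parameter has no exceptional dimensions (Theorem 5).

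We now describe the closest earlier work. Halkin's interior mapping theorem [11] and the inversion theorems for pseudo-Jacobians [13], like Clarke's theorem, impose regularity on a convex set of matrices. Fukui, Kurdyka, and Paunescu [7] relaxed Clarke's condition for tame functions. Kovalev and Onninen [15] treated Sobolev mappings whose Jacobians stay away from matrices with negative eigenvalues. Warga's derivate containers [25] and Sussmann's generalized differential quotients [23] need not be convex, and they give open mapping theorems in all dimensions. Our slopes resemble Sussmann's quotients, but his matrices are supplied on a full neighborhood of $x^*$, which removes the obstruction studied here. Ours are given on a punctured neighborhood, the set on which the semismoothness and slant differentiability [5] estimates say something.

Several ideas are borrowed. The use of discrete open mappings to avoid continuity of derivatives goes back to Černavskiĭ [4]; see also Refs. [2,19]. Sets of matrices with nonsingular differences occur as spread sets in the theory of translation planes, where the numbers $1,2,4,8$ are familiar [20]. Section 2.3 is classical bundle theory [22], and Lemma 5 is a version of the standard approximate lifting argument [8,16]. We include proofs in the forms we need.

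## 2 PRELIMINARIES

We use Euclidean norms for vectors and operator norms for matrices. The set $\Omega$ is open, $S$ is the unit sphere of $R^n$, and $\hat u:=u/\|u\|$. For a set $T$ of matrices, $Td:=\{Ad\colon A\in T\}$. If $T$ is a compact set of $m\times n$ matrices of rank $m$, then $\kappa(T)>0$ denotes its distance from the matrices of lower rank.

### 2.1 *H*-differentials, Slices, and Slopes

Let $f\colon\Omega\subseteq R^n\to R^m$ and $x^*\in\Omega$, and put

$$f_r(d):=\frac{f(x^*+rd)-f(x^*)}{r}.$$

A nonempty set $T\subseteq R^{m\times n}$ is an $H$-differential of $f$ at $x^*$ if every sequence $x^k\to x^*$ has a subsequence along which $f(x^k)-f(x^*)-A(x^k-x^*)=o(\|x^k-x^*\|)$ for some $A\in T$. For compact $T$, this is equivalent to

$$\sup_{d\in S}\operatorname{dist}(f_r(d),Td)\to0\quad\text{as }r\downarrow0.\tag{1}$$

A function with an $H$-differential at every point is continuous. Under (ii) it is locally Lipschitzian [9, Corollary 1].

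DEFINITION 1 *A set $T\subseteq R^{m\times n}$ has contractible slices if $T_{d,v}$ is contractible or empty for all $d\ne0$ and all $v$.*

DEFINITION 2 *Let $f$ be continuous near $x^*$. A compact set $T$ carries a continuous slope of $f$ at $x^*$ if there is a continuous matrix function $A$ on a punctured neighborhood of $x^*$ such that, as $x\to x^*$,*

$$f(x)-f(x^*)=A(x)(x-x^*)+o(\|x-x^*\|)\quad\text{and}\quad\operatorname{dist}(A(x),T)\to0.$$

Such a set is an $H$-differential. Write $A_r(d):=A(x^*+rd)$ for $d\in S$. After adding $(f_r(d)-A_r(d)d)d^{\top}$ to $A_r(d)$, we may and always will assume that

$$f_r(d)=A_r(d)d.\tag{2}$$

### 2.2 Facts from Topology

For $n\ge2$ and continuous $u\colon S\to R^n\setminus\{0\}$, let $\deg u$ be the degree of $\hat u$. By Hopf's theorem, two such maps are homotopic exactly when their degrees agree. If $x^*$ is an isolated solution of $f(x)=f(x^*)$, then $\operatorname{index}(f,x^*)=\deg f_r$ for small $r$. We also use the properties of the degree listed in Ref. [9, Section 2.5].

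Write $n$ as an odd multiple of $2^{4a+b}$ with $0\le b\le3$, and put $\rho(n):=8a+2^b$. Then $\rho(n)\le n$, with equality exactly for $n=1,2,4,8$. We need three known results.

- (T1) If $S$ has $k$ continuous tangent vector fields that are linearly independent at every point, then $k\le\rho(n)-1$ (Adams [1]). The case $k=n-1$, which suffices for Section 3, is due to Bott and Milnor [3] and Kervaire [14].
- (T2) There are matrices $J_1=I,J_2,\dots,J_{\rho(n)}$ such that $J_1d,\dots,J_{\rho(n)}d$ are orthonormal for every $d\in S$ (Hurwitz and Radon; see Ref. [1]).
- (T3) If a continuous function from a connected open subset of $R^n$ to $R^n$ is open and has discrete fibers, then its indices are all positive or all negative (Černavskiĭ [4], Väisälä [24]; see also Ref. [18, Section I.4]).

For $n=1,2,4,8$, we identify $R^n$ with the real numbers, complex numbers, quaternions, or octonions, and let $L_p$ be the matrix of $x\mapsto px$. Since $\|px\|=\|p\|\|x\|$, the equation $L_px=v$ has exactly one solution $p$ when $x\ne0$. For $n=2,4,8$ and $p\ne0$, connectedness gives $\det L_p>0$.

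LEMMA 1 *Let $\Omega\subseteq R^n$ be connected and $f\colon\Omega\to R^n$ continuous. Suppose every $x\in\Omega$ is isolated in its fiber and has index $\pm1$. Then $f$ is open. If $D$ is a ball with $\overline D\subseteq\Omega$ and $y\notin f(\partial D)$, then $f(x)=y$ has exactly $|\deg(f,D,y)|$ solutions in $D$.*

*Proof* A function with nonzero index at every point is open. By (T3), all the indices are equal. The solutions in $D$ are finite in number, and the degree is the sum of their indices. ■

### 2.3 Matrix Fields on Spheres

For $a\ne0$, put $\operatorname{Ref}(a):=I-2\hat a\hat a^{\top}$.

LEMMA 2 *Let $u_t(d)\in R^m\setminus\{0\}$ be continuous in $(t,d)$, where $d\in S$ and $t$ ranges over $[0,1]$ or $[0,\infty)$. Then there are $Q_t(d)\in SO(m)$, continuous in $(t,d)$, with $Q_t(d)\hat u_0(d)=\hat u_t(d)$.*

*Proof* For unit vectors $a\ne-b$, the rotation $\operatorname{Ref}(a+b)\operatorname{Ref}(a)$ takes $a$ to $b$. It is continuous in $(a,b)$ and equals $I$ when $a=b$. Cut the parameter interval into a locally finite sequence of subintervals on each of which every $\hat u_t(d)$ moves by less than 2, and compose the corresponding rotations. ■

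LEMMA 3 *Let $A\colon S\to R^{m\times n}$ be continuous with values of rank $m$. If $d\mapsto A(d)d$ is nowhere zero and is homotopic to a constant in $R^m\setminus\{0\}$, then $m\le\rho(n)$.*

*Proof* By Lemma 2, there is a continuous field of orthogonal matrices $Q(d)$ such that $Q(d)A(d)d$ is always a multiple of $e_1$. The last $m-1$ rows of $Q(d)A(d)$ are linearly independent and orthogonal to $d$. Now apply (T1). ■

Let $n\ge2$, and let $A$ be a continuous field of nonsingular $n\times n$ matrices on $S$. Denote the sign of its determinant by $\sigma(A)$. Denote the degree of $d\mapsto A(d)w$ by $\chi(A)$; it does not depend on the fixed vector $w\ne0$. Put

$$\mathcal I_n:=\begin{cases}\{-1,1\}&\text{if $n$ is odd},\\ \text{the odd integers}&\text{if $n$ is even and }n\ne2,4,8,\\ \text{all integers}&\text{if }n=2,4,8.\end{cases}$$

LEMMA 4 *Let $n\ge 2$. For every continuous $u\colon S\to R^n\setminus\{0\}$,*

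$$\deg\big(d\mapsto A(d)u(d)\big)=\chi(A)+\sigma(A)\deg u.\tag{3}$$

*The possible values of $\chi(A)+\sigma(A)$ are exactly the elements of $\mathcal I_n$. Each is attained by a field of orthogonal matrices, which can be taken in $SO(n)$ when $n$ is even.*

*Proof* The map $d\mapsto(d,\hat u(d))$ represents the class $(1,\deg u)$ in $H_{n-1}(S\times S)=\mathbb Z^2$. The map $(d,w)\mapsto A(d)w$ has degrees $\chi(A)$ and $\sigma(A)$ on the two factors. This gives (3).

If $n$ is odd, replacing $w$ by $-w$ shows that $\chi(A)=-\chi(A)$, so $\chi(A)=0$. Constant fields attain $\pm1$.

Let $n$ be even, and let $\phi_k\colon S\to S$ have degree $k$. Since $\operatorname{Ref}(d)d=-d$ has degree 1, formula (3) gives $\chi(\operatorname{Ref})=2$. Hence $B_k(d):=\operatorname{Ref}(\phi_k(d))\operatorname{Ref}(e_1)\in SO(n)$ has $\chi(B_k)=2k$, and every odd value is attained. For $n=2,4,8$, the field $L_{\phi_k(d)}$ has $\chi=k$, so every value is attained.

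Finally, suppose that $n$ is even and $\chi(A)+\sigma(A)=-2k$. By (3), $d\mapsto B_k(d)A(d)d$ has degree zero and is therefore homotopic to a constant. Lemma 3 gives $n\le\rho(n)$, that is, $n\in\{2,4,8\}$. ■

### 2.4 An Approximate Selection Result

Let $X$ be a compact subset of a finite-dimensional normed space $E$, and let $p\colon X\to R^k$ be continuous. For $v\in R^k$, put

$$G_\varepsilon(v):=\{a\in E\colon\|a-x\|<\varepsilon\text{ and }\|v-p(x)\|<\varepsilon\text{ for some }x\in X\}.$$

LEMMA 5 *Suppose the nonempty fibers of $p$ are contractible. For each $\varepsilon>0$ and each integer $j\ge0$, there is a $\delta\in(0,\varepsilon]$ with the following property. Let $P$ be a compact polyhedron of dimension at most $j$, with a possibly empty subpolyhedron $P_0$. Let $u\colon P\to R^k$ and $a\colon P_0\to E$ be continuous, with $\operatorname{dist}(u(y),p(X))<\delta$ on $P$ and $a(y)\in G_\delta(u(y))$ on $P_0$. Then $a$ has a continuous extension to $P$ with $a(y)\in G_\varepsilon(u(y))$ for all $y$.*

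*Proof* We first claim that for every $\alpha>0$ there is an $\eta>0$ such that each nonempty $G_\eta(v)$ can be contracted to a point within $G_\alpha(v)$.

Fix $v_0\in p(X)$ and let $F:=p^{-1}(v_0)$. By Tietze's theorem, a contraction of $F$ extends to a contraction of $E$. Hence some open neighborhood $O$ of $F$ contracts within the open $\alpha$-neighborhood of $F$. The latter lies in $G_\alpha(v)$ when $\|v-v_0\|<\alpha$. By compactness, $G_{2\beta}(v_0)\subseteq O$ for some $\beta\in(0,\alpha)$. Thus $G_\beta(v)$ contracts within $G_\alpha(v)$ for all $v\in B(v_0,\beta)$. Finitely many such balls cover $p(X)$. Take $\eta$ smaller than their radii and so small that they cover the $\eta$-neighborhood of $p(X)$. This proves the claim.

Put $\varepsilon_j:=\varepsilon$. For $i=j,\dots,1$, choose $\varepsilon_{i-1}\le\varepsilon_i/4$ so that each nonempty $G_{2\varepsilon_{i-1}}(v)$ contracts within $G_{\varepsilon_i/2}(v)$. Let $\delta:=\varepsilon_0$. Triangulate $(P,P_0)$ so that $u$ varies by less than $\delta$ on each simplex.

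We extend $a$ over the $i$-skeleton, by induction on $i$, so that $a(y)\in G_{\varepsilon_i}(u(y))$ there. At a new vertex $y$, take any point of $G_\delta(u(y))$. For an $i$-simplex $\Delta\not\subseteq P_0$ with $i\ge1$, fix $v\in u(\Delta)$. Then $a(\partial\Delta)\subseteq G_{2\varepsilon_{i-1}}(v)$, so $a$ extends to $\Delta$ with values in $G_{\varepsilon_i/2}(v)$. This set lies in $G_{\varepsilon_i}(u(y))$ for every $y\in\Delta$. ■

PROPOSITION 1 *Let $f\colon\Omega\subseteq R^n\to R^m$ be continuous near $x^*$. Every compact $H$-differential $T$ at $x^*$ with contractible slices carries a continuous slope.*

*Proof* Take $X:=S\times T$ and $p(d,A):=(d,Ad)$. The fibers of $p$ are copies of the slices. Put $u(x^*+rd):=(d,f_r(d))$. By (1), $\operatorname{dist}(u(x),p(X))\to0$ as $x\to x^*$.

Apply Lemma 5 first on the spheres $\|x-x^*\|=2^{-k}$, and then on the closed shells between them, keeping the boundary values. In both steps the tolerance can be made to tend to zero as $k\to\infty$. We obtain a continuous function $a$ on a punctured ball with $a(x)\in G_{\varepsilon(x)}(u(x))$, where $\varepsilon(x)\to0$.

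Let $A(x)$ be the matrix component of $a(x)$. For $x=x^*+rd$, there is a pair $(d',A')\in X$ for which $\|A(x)-A'\|$, $\|d-d'\|$, and $\|f_r(d)-A'd'\|$ are all $O(\varepsilon(x))$. Hence $\operatorname{dist}(A(x),T)\to0$ and $f_r(d)-A(x)d\to0$. ■

## 3 INVERSE FUNCTION THEOREMS

We first determine which indices are compatible with a continuous slope.

THEOREM 1 *Let $n\ge2$, and let $f\colon\Omega\subseteq R^n\to R^n$ be continuous near $x^*$.*

(a) *If a compact set of nonsingular matrices carries a continuous slope of $f$ at $x^*$, then $x^*$ is isolated in its fiber and $\operatorname{index}(f,x^*)\in\mathcal I_n$.*

(b) *Conversely, if $x^*$ is isolated in its fiber and $\operatorname{index}(f,x^*)\in\mathcal I_n$, then*

$$f_r(d)=\|f_r(d)\|\,Q_r(d)d\qquad(d\in S,\ 0<r\le r_0)$$

*for some $r_0>0$ and orthogonal matrices $Q_r(d)$ that are continuous in $(r,d)$. For even $n$, these can be taken in $SO(n)$.*

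*Proof* (a) For small $r$, the matrices $A_r(d)$ in (2) are nonsingular. So $f_r$ has no zero on $S$, and (3) gives

$$\operatorname{index}(f,x^*)=\chi(A_r)+\sigma(A_r).\tag{4}$$

This number lies in $\mathcal I_n$ by Lemma 4.

(b) Choose $r_0$ so that $f_r$ has no zero on $S$ for $r\le r_0$. By Lemma 4 and Hopf's theorem, there is an orthogonal field $C$, in $SO(n)$ for even $n$, such that $d\mapsto C(d)d$ is homotopic to $f_{r_0}$. Continue this homotopy by the maps $f_r$, $r\downarrow0$. Apply Lemma 2, and multiply the resulting rotations on the right by $C$. ■

This has a consequence for Newton-type methods.

COROLLARY 1 *Let $n\ge2$, and let $f\colon\Omega\subseteq R^n\to R^n$ be continuous with $f(x^*)=0$. The following are equivalent.*

(a) *On some punctured neighborhood of $x^*$, there is a continuous field $M$ of nonsingular matrices such that $x^+:=x-M(x)^{-1}f(x)$ satisfies $\|x^+-x^*\|<\|x-x^*\|$.*

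(b) *The zero $x^*$ is isolated and its index lies in $\mathcal I_n$.*

*Proof* Under (a), the vector $M(x)^{-1}f(x)=(x-x^*)-(x^+-x^*)$ has positive inner product with $x-x^*$. It is therefore nonzero and has degree 1 on small spheres, and Lemma 4 gives (b). Under (b), the matrices $M(x^*+rd):=\|f_r(d)\|Q_r(d)$ of Theorem 1 give $x^+=x^*$. ■

We say that a compact set $Y\subseteq R^n\setminus\{0\}$ *surrounds the origin* if $0$ lies in a bounded component of $R^n\setminus Y$. The next result is the main step.

THEOREM 2 *Let $n\ge2$, let $T$ be a compact set of nonsingular $n\times n$ matrices with contractible slices, and let $d_0\in S$.*

(a) *If $Td_0$ surrounds the origin, then $n\in\{2,4,8\}$.*

(b) *If $Td_0$ does not surround the origin, then $\operatorname{index}(f,x^*)=\pm1$ for every $f$ that is continuous near $x^*$ and has $T$ as an $H$-differential there.*

*Proof* (a) We construct a vector bundle over the sphere $\Sigma:=R^n\cup\{\infty\}$ with a section that vanishes only once.

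*Step 1* Put $Y:=Td_0$. Apply Lemma 5 with $X:=T$, $p(A):=Ad_0$, $j=n$, and $\varepsilon=\kappa(T)/3$. Take for $u$ the inclusion of a small polyhedral neighborhood of $Y$. This gives an open set $N\supseteq Y$ and continuous matrices $B_0(v)\in G_\varepsilon(v)$ for $v\in N$. Define

$$B(v):=B_0(v)+(v-B_0(v)d_0)d_0^{\top}.$$

Since $\|v-B_0(v)d_0\|<2\varepsilon$, we have $\operatorname{dist}(B(v),T)<\kappa(T)$. Thus $B(v)$ is nonsingular and $B(v)d_0=v$. In particular, $0\notin N$.

*Step 2* Let $W$ be the bounded component of $R^n\setminus Y$ that contains $0$. Since $\partial W\subseteq N$, the open sets

$$U_0:=W\cup N,\qquad U_1:=(\Sigma\setminus\overline W)\cup N$$

cover $\Sigma$, and their intersection is $N$. Glue $U_1\times R^n$ to $U_0\times R^n$ by identifying $(v,\xi)$ in the former with $(v,B(v)\xi)$ in the latter, for $v\in N$. The result is a vector bundle of rank $n$ over $\Sigma$. The constant $d_0$ over $U_1$ and the function $v\mapsto v$ over $U_0$ define a continuous section, whose only zero is at $v=0$.

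*Step 3* Choose $\eta>0$ with $\overline{B(0,\eta)}\subseteq W$. The set $D:=\Sigma\setminus B(0,\eta)$ is a closed disc, so the bundle is trivial over $D$. In such a trivialization, the section is a continuous map $s\colon D\to R^n\setminus\{0\}$. For $d\in S$, let $C(d)$ be the nonsingular matrix that changes coordinates, at the point $\eta d$, from the trivialization over $U_0$ to the one over $D$. Then $s(\eta d)=\eta\,C(d)d$. Because $D$ is contractible, $d\mapsto C(d)d$ is homotopic to a constant in $R^n\setminus\{0\}$. Lemma 3 gives $n\le\rho(n)$, proving (a).

(b) By Proposition 1, $T$ carries a continuous slope $A$. There is a path $\gamma$ in $R^n\setminus Td_0$ from $0$ to a point $q$ with $\|q\|>\max_{C\in T}\|C\|$. For small $r$, the vectors $A_r(d)d_0$ avoid this path and have norm less than $\|q\|$. The maps $d\mapsto A_r(d)d_0-\gamma(t)$ then form a homotopy without zeros. The last of them takes values in a ball that does not contain $0$, so it has degree zero. Hence $\chi(A_r)=0$, and (4) completes the proof. ■

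THEOREM 3 *Let $n\ge2$. Suppose $f\colon\Omega\subseteq R^n\to R^n$ has at each $x\in\Omega$ a compact $H$-differential $T(x)$ of nonsingular matrices. Assume one of the following.*

(1) *Every $T(x)$ has contractible slices. If $n\in\{2,4,8\}$, assume in addition that for each $x$ there is a $d\in S$ such that $T(x)d$ does not surround the origin.*

(2) *Every $T(x)$ carries a continuous slope of $f$ at $x$, and $n$ is odd.*

*Then the following hold at every $x^*\in\Omega$.*

(a) *$f$ maps an open neighborhood $U$ of $x^*$ homeomorphically onto an open set $V$.*

(b) *For $x\in U$, the set $T(x)^{-1}:=\{A^{-1}\colon A\in T(x)\}$ is an $H$-differential of the inverse $g\colon V\to U$ at $f(x)$ and carries a continuous slope. In case (1), it has contractible slices.*

(c) *If $x\mapsto T(x)$ is upper semicontinuous, then $f$ and $g$ are locally Lipschitzian.*

*Proof* The function $f$ is continuous. By Proposition 1 and Theorems 1 and 2, every point is isolated in its fiber and has index $\pm1$. We may assume that $\Omega$ is connected.

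Choose a ball $D$ about $x^*$, with $\overline D\subseteq\Omega$, such that $\overline D$ contains no other solution of $f(x)=f(x^*)$. Let $V$ be an open ball about $f(x^*)$ that misses $f(\partial D)$. Then $\deg(f,D,y)=\pm1$ for all $y\in V$. By Lemma 1, $f$ is an open bijection of $U:=D\cap f^{-1}(V)$ onto $V$. This proves (a).

Let $\bar x\in U$ and $\bar y:=f(\bar x)$, and let $A$ be a slope at $\bar x$ satisfying (2). For $y\ne\bar y$ near $\bar y$,

$$g(y)-g(\bar y)=A(g(y))^{-1}(y-\bar y).$$

These matrices are continuous in $y$ and approach $T(\bar x)^{-1}$. Also, inversion maps $T(\bar x)_{d,v}$ homeomorphically onto $(T(\bar x)^{-1})_{v,d}$. This proves (b). Item (c) follows by applying Ref. [9, Corollary 1] to $f$ and to $g$. ■

*Remark* If $T$ is convex and nonsingular, then $Td$ is convex and cannot surround the origin. So for $n\ge2$, case (1) contains both Clarke's theorem and the inverse function theorem for everywhere differentiable functions [4,19].

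In odd dimensions we obtain a characterization in which no index appears.

COROLLARY 2 *Let $n\ge3$ be odd. A function $f\colon\Omega\subseteq R^n\to R^n$ is Lipschitzian with a Lipschitzian inverse near $x^*$ if and only if some compact set of nonsingular matrices carries a continuous slope of $f$ at every point near $x^*$.*

*Proof* Sufficiency is Theorem 3 with $T(x)$ constant. Conversely, suppose that $c\|x-y\|\le\|f(x)-f(y)\|\le C\|x-y\|$ near $x^*$, with $c>0$. An injective continuous function has index $\pm1$. By Theorem 1(b), the set $\{\lambda Q\colon c\le\lambda\le C,\ Q\text{ orthogonal}\}$ has the required property. ■

Our first example shows that Theorem 3 applies where no convex $H$-differential can be used. We write $\operatorname{Rot}(t)$ for the rotation of the plane through the angle $t$.

*Example 1* Let $n=3$ and $A(t):=\operatorname{Rot}(t)\oplus(1+t)$ for $0\le t\le\pi$. Distinct matrices of this arc have nonsingular difference, so its nonempty slices are single points. Near the origin, put

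$$f(x):=A(\tau(\|x\|))x,\qquad\tau(r):=\pi\sin^2(\log\log(1/r)),\qquad f(0):=0.$$

The arc is an $H$-differential at $0$. Since $r\tau'(r)\to0$, the matrix $f'(x)$ is nonsingular for small $x\ne0$. Theorem 3 therefore applies, with $T(x)=\{f'(x)\}$ for $x\ne0$. On the other hand, every $H$-differential at $0$ contains matrices sending $e_1$ to $e_1$ and to $-e_1$. If it is convex, it contains a singular matrix.

The remaining examples show that the restrictions on $n$ are exact. For $k\ge2$, define the winding map on $\mathbb C\times R^{n-2}$ by

$$w_k(re^{i\theta},y):=(re^{ik\theta},y).$$

It is Lipschitzian, and it is differentiable precisely off the axis $\{r=0\}$. There its Jacobian is $W_k(\theta)\oplus I$, where

$$W_k(\theta):=\operatorname{Rot}(k\theta)\operatorname{diag}(1,k)\operatorname{Rot}(-\theta).$$

At a point $x_0$ of the axis, $f=w_k$ has index $k$ and satisfies

$$f(x)-f(x_0)=f'(x)(x-x_0)\quad\text{for all $x$ off the axis}.\tag{5}$$

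Passing to limits and convex combinations in (5) shows that $f$ is semismooth. It also follows that any compact set containing all its Jacobians is an $H$-differential at every point.

*Example 2 (continuous slopes, $n$ even)* Let $f=w_3$, and take the constant $H$-differential

$$T:=\{A\colon\det A>0,\ \|A\|\le3,\ \|A^{-1}\|\le1\}.$$

Conditions (i)–(iii) hold. Off the axis, the Jacobian serves as a constant slope. On the axis, $\|f_r(d)\|=1$ and the index is $3\in\mathcal I_n$, so Theorem 1(b) gives a continuous slope in $SO(n)\subseteq T$. Yet $f$ is not injective near $0$.

*Example 3 (one-point slices, $n=1,2,4,8$)* The set $T:=\{L_p\colon\|p\|=1\}$ has one-point or empty slices, and $Td=S$ for all $d\in S$. By (1), it is an $H$-differential at every point of the fold $(|x_1|,x_2,\dots,x_n)$. The fold is neither locally injective nor open at $0$.

Condition (i) fails in Example 3 when $n\ge2$. The next example shows that adding it does not remove the exceptional dimensions.

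*Example 4 (contractible slices with (i)–(iii), $n=2,4,8$)* For $n=2$, take $f=w_2$ and $T:=\{A\colon\det A\ge1,\ \|A\|\le2\}$. The determinant is affine on each set $\{A\colon Ad=v\}$, so the slices of $T$ are convex.

For $n=4,8$, define $f$ on $\mathbb C\times R\times R^{n-3}$ by

$$f(re^{i\theta},t,y):=(re^{3i\theta},\,t+r,\,y).$$

This function is not injective near $0$. It is differentiable precisely off the axis and satisfies (5), so it is semismooth. Its Jacobian is $C_\zeta\oplus I_{n-3}$, where $\zeta=e^{i\theta}$ and

$$C_\zeta:=\begin{pmatrix}W_3(\theta)&0\\ (\cos\theta,\ \sin\theta)&1\end{pmatrix}.$$

Among nonsingular $3\times3$ matrices, this loop is homotopic to $\operatorname{Rot}(2\theta)\oplus1$. The latter is contractible because $\pi_1(SO(3))=\mathbb Z/2$. So we can extend $C_\zeta$ to a smooth field of nonsingular matrices on the disc $|\zeta|\le1$. Put

$$A_\zeta:=\begin{pmatrix}C_\zeta&0\\ b_\zeta&1\end{pmatrix}\oplus I_{n-4},\qquad b_\zeta:=(1-|\zeta|^2)(\operatorname{Re}\zeta,\ \operatorname{Im}\zeta,\ 1).$$

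The map $\zeta\mapsto A_\zeta$ is injective. Indeed, in the open disc $b_\zeta$ is nonzero and determines $\zeta$, while on the circle $b_\zeta=0$ and $C_\zeta$ determines $\zeta$. Since $A_\zeta e_4=e_4$, the map $(p,\zeta)\mapsto L_pA_\zeta$ is also injective for $p\ne0$.

Choose $\mu>0$ so that $\zeta\mapsto\mu\log\|A_\zeta d\|$ has Lipschitz constant at most 1 for every $d\in S$, and let

$$T:=\{L_pA_\zeta\colon p\ne0,\ |\zeta|+\mu\,\big|\log\|p\|\big|\le1\}.$$

This is a compact set of matrices with positive determinant. It contains all the Jacobians of $f$, as one sees by taking $p=1$. Hence it is an $H$-differential at every point, and (i)–(iii) hold.

Now fix $d\in S$ and $v\ne0$. For each $\zeta$, the equation $L_pA_\zeta d=v$ has one solution $p$. It is continuous in $\zeta$ and has norm $\|v\|/\|A_\zeta d\|$. So $T_{d,v}$ is homeomorphic to the subset $\{\zeta\colon|\zeta|\le\varphi(\zeta)\}$ of the disc, where

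$$\varphi(\zeta):=1-\mu\,\big|\log\|v\|-\log\|A_\zeta d\|\big|.$$

If $\zeta$ lies in this subset and $0\le s\le1$, then $\varphi(s\zeta)\ge\varphi(\zeta)-(1-s)|\zeta|\ge s|\zeta|$. The subset is therefore empty or star-shaped, and $T$ has contractible slices.

*Remarks* Contractibility of $T$ itself is no substitute for that of its slices. For every $n\ge4$, the disc $\{A_\zeta\}$ is an $H$-differential at every point of the noninjective function in Example 4.

For $w_2$, Newton's method with any matrix from the Bouligand differential reaches the origin in one step. By Corollary 1, a continuous field of nonsingular matrices can reduce the error at all nearby points only when $n=2,4,8$.

## 4 OPEN MAPPING AND IMPLICIT FUNCTION THEOREMS

We turn to rectangular matrices. The first result needs an $H$-differential at one point only.

THEOREM 4 *Let $f\colon\Omega\subseteq R^n\to R^m$ be continuous near $x^*$, with a compact $H$-differential $T$ at $x^*$ consisting of matrices of rank $m$. Assume one of the following.*

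(1) *$T$ has contractible slices, and it is not the case that $m=n\in\{1,2,4,8\}$.*

(2) *$T$ carries a continuous slope, and $m>\rho(n)$.*

*Then for each $c\in(0,\kappa(T))$ and all sufficiently small $r>0$,*

$$f\big(\overline{B(x^*,r)}\big)\supseteq\overline{B(f(x^*),cr)}.$$

*Proof* In both cases there is a continuous slope $A$. Let $r$ be so small that $\operatorname{dist}(A_r(d),T)<\kappa(T)-c$ on $S$. Suppose some $y$ with $\|y\|\le c$ is not a value of $f_r$ on the closed unit ball. Then the restriction $u$ of $f_r-y$ to $S$ is homotopic in $R^m\setminus\{0\}$ to a constant $w$. Moreover,

$$u(d)=\widetilde A(d)d,\qquad\widetilde A(d):=A_r(d)-yd^{\top},$$

and $A_r(d)-tyd^{\top}$ has rank $m$ for $0\le t\le1$. Lemma 3 gives $m\le\rho(n)$. This is a contradiction in case (2), and also in case (1) when $m=n$.

There remains case (1) with $m<n$. Since $\langle\widetilde A(d)^{\top}u(d),d\rangle=\|u(d)\|^2>0$, the map $d\mapsto\widetilde A(d)^{\top}u(d)$ has degree 1. The transposed matrices are injective. Deforming $u$ to $w$ and $\widetilde A$ to $A_r$ therefore gives

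$$\deg\big(d\mapsto A_r(d)^{\top}w\big)=1.\tag{6}$$

Fix $d_0\in S$. Let $\delta$ be given by Lemma 5 for $X:=T$, $p(A):=Ad_0$, $j=n$, and $\varepsilon=\kappa(T)$. A second application, with $\delta$ in place of $\varepsilon$, gives continuous matrices $B(v)\in G_\delta(v)$ on an open set $N\subseteq R^m$ containing $Td_0$. These matrices have rank $m$.

For all small $r$, independently of $y$, the vector $v_r(d):=A_r(d)d_0$ lies in $N$ and $A_r(d)\in G_\delta(v_r(d))$. Apply Lemma 5 on $S\times[0,1]$ to the map $(d,t)\mapsto v_r(d)$, with the values $A_r$ and $B\circ v_r$ prescribed at the two ends. This yields a homotopy from $A_r$ to $B\circ v_r$ through matrices of rank $m$. By (6), $d\mapsto B(v_r(d))^{\top}w$ has degree 1. But this map factors through $N$, and $H_{n-1}(N)=0$ because $N$ is open in $R^m$ and $n-1\ge m$ [12, Proposition 3.29]. This is a contradiction. ■

*Remark* Both restrictions are exact. For (1), see Example 3. For (2), let $m\le\rho(n)$ and $f(x):=\|x\|e_1$. Let $A(x)$ have the rows $(J_i\hat x)^{\top}$, $i=1,\dots,m$, from (T2). These rows are orthonormal and $f(x)=A(x)x$, but $0$ is not an interior point of the range of $f$.

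COROLLARY 3 (Multiplier rule) *Let $x^*$ be a local minimizer of $\phi(x)$ subject to $h(x)=0$, where $f=(\phi,h)\colon\Omega\subseteq R^n\to R^{1+k}$ is continuous. Let $T$ be a compact $H$-differential of $f$ at $x^*$. Assume either that $T$ carries a continuous slope and $k\ge\rho(n)$, or that $T$ has contractible slices and we do not have $k+1=n\in\{1,2,4,8\}$. Then $\lambda^{\top}A=0$ for some $A\in T$ and some $\lambda\ne0$.*

*Proof* Otherwise all matrices in $T$ have rank $k+1$. Theorem 4 then gives feasible points $x$ arbitrarily close to $x^*$ with $\phi(x)<\phi(x^*)$. ■

For odd $n$ and a continuous slope, a single constraint is thus enough to dispense with the convex hull of $T$. Without constraints the rule fails, as $\phi(x)=\|x\|$ shows.

Finally, write $z=(x,y)\in R^n\times R^m$, and split each $n\times(n+m)$ matrix accordingly as $A=[A_x\ \ A_y]$.

THEOREM 5 *Let $n,m\ge1$ and $f\colon\Omega\subseteq R^n\times R^m\to R^n$. Suppose that at each $z\in\Omega$, $f$ has a compact $H$-differential $T(z)$ that has contractible slices or carries a continuous slope, and that $A_x$ is nonsingular for all $A\in T(z)$. Let $f(x^*,y^*)=0$.*

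*Then there are open neighborhoods $U$ of $x^*$ and $W$ of $y^*$ such that, for each $y\in W$, the equation $f(x,y)=0$ has exactly one solution $x=g(y)$ in $U$. The function $g$ is continuous, and*

$$T_g(y):=\{-A_x^{-1}A_y\colon A\in T(g(y),y)\}$$

*is an $H$-differential of $g$ at $y$ that carries a continuous slope. If $z\mapsto T(z)$ is upper semicontinuous, then $g$ is locally Lipschitzian.*

*Proof* We may assume that $\Omega$ is a product of open balls. Fix $(\bar x,\bar y)\in\Omega$. By Proposition 1, there is a continuous slope $A$ at this point. Its block $A_x$ is nonsingular on a punctured neighborhood. For small $r$, consider the maps

$$d\longmapsto A_x\big(\bar x+(r\cos s)d,\ \bar y+(r\sin s)e_1\big)\,d\qquad(d\in S,\ 0\le s\le\pi/2).$$

They form a homotopy without zeros from $d\mapsto[f(\bar x+rd,\bar y)-f(\bar x,\bar y)]/r$ to a nonsingular linear map. Hence $\bar x$ is isolated in its fiber under $f(\cdot,\bar y)$ and has index $\pm1$. Thus Lemma 1 applies to every $f(\cdot,y)$.

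Choose a small ball $U$ about $x^*$ whose closure contains no other zero of $f(\cdot,y^*)$. For $y$ in a small ball $W$ about $y^*$, the function $f(\cdot,y)$ has no zero on $\partial U$, and $\deg(f(\cdot,y),U,0)=\pm1$. By Lemma 1, it has exactly one zero $g(y)$ in $U$. Uniqueness and the compactness of $\overline U$ imply that $g$ is continuous.

Now let $\bar y\in W$, and let $A$ be a slope at $(g(\bar y),\bar y)$ satisfying (2). For $y\ne\bar y$ near $\bar y$ and $z=(g(y),y)$,

$$0=A_x(z)\big(g(y)-g(\bar y)\big)+A_y(z)(y-\bar y).$$

So $-A_x(z)^{-1}A_y(z)$ is a continuous slope of $g$ that approaches $T_g(\bar y)$. The last assertion follows from Ref. [9, Corollary 1]. ■

*Remark* One cannot obtain an inverse function theorem in all dimensions by applying Theorem 5 to $f(x)-y$. The set $\{[A\ \ {-I}]\colon A\in T\}$ has a slice equal to the whole set, so contractibility of its slices is a stronger requirement than contractibility of the slices of $T$.

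## 5 CONCLUSION

For compact $H$-differentials with contractible slices, and for those carrying a continuous slope, we have found exactly the dimensions in which the rank conditions above yield the inverse function, open mapping, and implicit function theorems. In particular, for $n\ge2$ and under (i)–(iii), the index condition in Gowda's theorem is redundant for the first class exactly when $n\ne2,4,8$, and for the second exactly when $n$ is odd.

One narrower question remains open. In dimensions 4 and 8, Example 3 has convex slices but violates (i), while the slices in Example 4 are only shown to be contractible. We do not know whether convex slices together with (i)–(iii) imply (iv) in these two dimensions.
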